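# A Short Proof of the Convergence Rate of Regression-Based Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinoli, Seri and Corsi (2024, Theorem 14) obtain convergence rates for a stochastic approximation scheme whose gradient is estimated by local polynomial regression. We give a short, self-contained proof in their setting: the objective is smooth and strongly convex, the design has full rank, and the algorithm stays in a compact convex set. The proof uses Taylor's formula, the triangle inequality and one scalar estimate that is the same for all step size regimes. It needs fewer restrictions on the tuning parameters, and for step sizes of order $n^{-\gamma}$, $0<\gamma<1$, it at least doubles the exponent in the rate.

**Keywords:** Optimization; stochastic approximation; polynomial regression; Chung's lemma.
**JEL classification:** C61; C15.

## 1 Introduction

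In simulation-based estimation, the objective function $F$ is often available only through a noisy version that cannot usefully be differentiated. Martinoli, Seri and Corsi (2024), henceforth MSC, fit a polynomial to noisy values near the current iterate and use its derivatives in a gradient or Newton step.

Their analysis culminates in Theorem 14, which gives the rate of the gradient version under random errors in five regimes. It combines their optimization and approximation results, and it is the rate examined in their Monte Carlo study, so we take it as their main theorem. All numbering and comparisons refer to the July 2024 version. We have not compared the retitled revision of January 2025.

We work in the same setting, with a smooth, strongly convex $F$ and a full-rank design, on a compact convex set containing all the points used. We make three contributions.

First, we prove Theorem 14 in about a page, using two observations. The assumptions allow the bias to be as large as the root mean square error, so we do not separate bias from variance: we bound the distance to the optimum along each path. Moreover, once the current error level is subtracted from that distance, the step size disappears from the forcing term of the recursion. Only a lower bound on the steps then matters, and one computation serves for all regimes.

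Second, this argument gives a stronger statement, with better rates and only a first moment condition on the errors.

Third, the same tools give short proofs of the rates in MSC's Theorem 7 and, under amended hypotheses that we spell out, of Theorems 11–13.

Section 2 fixes notation. Section 3 describes the algorithm and earlier work. Section 4 states the results, Section 5 concludes, and Section 6 contains the proofs.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dot F$ for the gradient, $\ddot F$ for the Hessian and $\partial^k$ for the partial derivative with multi-index $k$. We set $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Constants $C$ do not depend on the iteration and may change from line to line. For $r,b\ge0$, let

$$
R_n(r,b):=\begin{cases}n^{-(r\wedge b)},& r\ne b,\\ n^{-b}\ln n,& r=b.\end{cases}
$$

## 3 Description of the Algorithm

### 3.1 Approximating Algorithm

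Fix a degree $D\ge1$ and nodes $\mathbf u_1,\dots,\mathbf u_P$ in the unit ball of $\mathbb R^K$. Let $\mathbf X_0$ be the matrix whose $j$-th row lists the monomials of degree at most $D$ in $\mathbf u_j$. As in MSC, $\mathbf X_0$ has full column rank.

At step $i\ge0$, given a deterministic radius $\rho_i>0$, one observes

$$
F(\boldsymbol\theta^{(i)}+\rho_i\mathbf u_j)+\varepsilon_{ij},\qquad j=1,\dots,P,
$$

and fits a polynomial $\tilde F_i$ of degree at most $D$ by least squares. With deterministic steps $\gamma_i>0$, the stochastic approximation scheme is

$$
\boldsymbol\theta^{(i+1)}=\boldsymbol\theta^{(i)}-\gamma_{i+1}\dot{\tilde F}_i(\boldsymbol\theta^{(i)}).\tag{3.1}
$$

The inexact Newton method replaces $\gamma_{i+1}$ by $[\ddot{\tilde F}_i(\boldsymbol\theta^{(i)})]^{-1}$. Denoting the optimum by $\boldsymbol\theta^\star$, we put

$$
e_i:=\|\boldsymbol\theta^{(i)}-\boldsymbol\theta^\star\|,\qquad
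\boldsymbol\eta^{(i)}:=(\dot{\tilde F}_i-\dot F)(\boldsymbol\theta^{(i)}),
$$

$$
\delta_1^{(i)}:=\|\boldsymbol\eta^{(i)}\|,\qquad
\delta_2^{(i)}:=\|(\ddot{\tilde F}_i-\ddot F)(\boldsymbol\theta^{(i)})\|.
$$

### 3.2 Relation with Other Proofs

MSC derive Theorem 14 from two chains of results. The first bounds the bias and variance of the regression (Lemmas 1, 10 and 11, Theorems 9 and 10, Corollary 4). It relies on a multivariate Markov brothers' inequality and on a theorem of Calvi and Levenberg. The second solves a recursion for $\mathbb Ee_n^2$ (Lemmas 2, 4–7 and 9, Theorem 7). It relies on zeta function expansions, the Euler–Maclaurin formula and Laplace's method. We use neither chain.

The shortest alternative we know how to assemble from the literature has three parts: a regression bound, a contraction inequality, and the lemmas of Chung (1954). The first two are standard, and we reprove them without claiming novelty. The regression argument is that of Conn, Scheinberg and Vicente (2008), with errors added to the data. The contraction argument is the classical one for gradient descent with deterministic errors (Polyak, 1987).

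Our proof differs in the third part. Chung's lemmas treat the regimes separately (see Polyak, 1987, Section 2.2). The closest argument to ours is in Jiang, Li, Milzarek and Qiu (2024, Theorem 2.1). They subtract a multiple of the error level, tuning the multiplier to the steps so that no forcing term remains. Their Lemma 2.4 does this for exact power laws, once for $\gamma<1$ and once for $\gamma=1$ with a large leading constant. Theorem 14 also requires small leading constants and perturbed steps.

We subtract the level itself and keep the small remainder. There is then no multiplier to choose, and all these cases are covered together. The resulting Lemma 1 is a variant of Chung's lemma. Following the excess of an error over a level is also a known device; see, e.g., Nguyen et al. (2026).

Related rates under growing simulation budgets appear in L'Ecuyer and Yin (1998) and Pasupathy et al. (2018). For biased gradients, see also Karandikar and Vidyasagar (2023) and Hu and Fu (2025).

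## 4 Theoretical Results

The next two assumptions hold throughout.

**Dom** The set $\Theta\subset\mathbb R^K$ is compact and convex, and contains the iterates and the evaluation points.

**Opt** The point $\boldsymbol\theta^\star$ is interior to $\Theta$ and $\dot F(\boldsymbol\theta^\star)=\mathbf 0$.

*Remark 1.* **Dom** makes the conventions of MSC explicit. They define $F$ on a compact $\Theta$ and take the iterates in $\Theta$ (their Section 4.1). They use convexity of $\Theta$ when deducing strong convexity from a bound on the Hessian.

The other assumptions are invoked where needed. Here $\mathcal F_i$ is the information available before the evaluations of step $i$, including $\boldsymbol\theta^{(i)}$.

**Fun-$D$** $F$ is $D$ times differentiable on $\Theta$, with Lipschitz derivatives of order $D$. In particular, $\dot F$ has a Lipschitz constant $L$.

**Hess** $\lambda_{\min}(\ddot F(\boldsymbol\theta))\ge m>0$ for all $\boldsymbol\theta\in\Theta$.

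**Step** $|\gamma_i-c_1i^{-\gamma}|\le c_2i^{-\xi}$ for $i\ge1$, where $c_1>0$, $\gamma>0$ and $\xi>1$.

**MaV2** $|\mathbb E(\varepsilon_{ij}\mid\mathcal F_i)|\le B_i$ and $\mathbb E(\varepsilon_{ij}^2\mid\mathcal F_i)\le\Sigma_i$ for all $i,j$.

### 4.1 Optimization Results

The first result holds for (3.1) with any gradient estimate.

**Proposition 1.** *Under **Fun-**1 and **Hess**, suppose that $\gamma_i\le1/L$ for large $i$ and that, for some $r,b\ge0$,*

$$
\mathbb E\delta_1^{(i)}=O(i^{-b}),\qquad \sum_{i\ge1}\Big(\frac ri-m\gamma_i\Big)_+<\infty .\tag{4.1}
$$

*Then $\mathbb Ee_n=O(R_n(r,b))$.*

### 4.2 Local Approximation by Least Squares

The second result holds for every realization of the errors.

**Proposition 2.** *Under **Fun-**$D$, for every multi-index $k$ with $|k|\le D$,*

$$
\big|\partial^k(\tilde F_i-F)(\boldsymbol\theta^{(i)})\big|\le C\rho_i^{-|k|}\Big(\rho_i^{D+1}+\sum_{j=1}^P|\varepsilon_{ij}|\Big),
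$$

*where $C$ depends only on $F$, $D$ and the nodes.*

### 4.3 Results Specific to the Approximating Algorithm

Part (ii) below contains Theorem 14 of MSC.

**Theorem 1.** *Consider (3.1) under **Fun-**$D$, **Hess** and **Step**, with $\rho_i\asymp i^{-\rho}$.*

*(i) Suppose that $\max_j\mathbb E|\varepsilon_{ij}|=O(i^{-\alpha})$ with $\alpha>\rho>0$, and put $b:=(\alpha-\rho)\wedge(D\rho)$. Then*

$$
\mathbb Ee_n=\begin{cases}O(n^{-b}),&0<\gamma<1,\\ O(R_n(mc_1,b)),&\gamma=1.\end{cases}
$$

*(ii) Suppose that **MaV2** holds with $B_i\asymp N_i^{-1/2}$ and $\Sigma_i\asymp N_i^{-1}$, where $N_i\asymp i^\nu$ and $\nu>2D\rho$. If $\gamma\le1$, suppose also that $\rho>0$. Put $b_0:=(\frac\nu2-D\rho)\wedge(D\rho)$. Then*

$$
e_{n+1}=\begin{cases}
O_{\mathbb P}(n^{-b_0/2}),&0<\gamma<1,\\
O_{\mathbb P}(n^{-b_0/2}),&\gamma=1,\ 2mc_1>b_0,\\
O_{\mathbb P}(n^{-mc_1}\ln^{1/2}n),&\gamma=1,\ 2mc_1=b_0,\\
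O_{\mathbb P}(n^{-mc_1}),&\gamma=1,\ 2mc_1<b_0,\\
O_{\mathbb P}(1),&\gamma>1.
\end{cases}
$$

*Remark 2.* (i) MSC assume $\gamma+D\rho>1$, which forces $\rho>0$ when $\gamma\le1$. They also assume $\gamma+\frac\nu2>1+D\rho$ and an inequality linking the steps, the bias and $e_0$. These last two conditions are not needed.

(ii) With $\alpha=\nu/2$ we have $b\ge b_0$. Thus part (i) at least doubles the exponent for $\gamma<1$. It also removes the logarithm in the third case.

(iii) For $D=1$, the exponent $b$ cannot be improved in general. Take $F(\theta)=\theta^2/2$ on $[-2,2]$, $\rho_i=(i+1)^{-\rho}$ and $\gamma_i\le1$. Use the nodes $0$ and $-1$, with errors $0$ and $(i+1)^{-\alpha}$. Then

$$
\theta^{(i+1)}=(1-\gamma_{i+1})\theta^{(i)}+\gamma_{i+1}d_i,\qquad d_i=\tfrac12(i+1)^{-\rho}+(i+1)^{\rho-\alpha}\asymp i^{-b}.
$$

Since $d_i$ decreases, starting from $\theta^{(0)}=d_0$ gives $d_i\le\theta^{(i)}\le3/2$ for all $i$.

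### 4.4 Further Results

The results of this subsection are not needed for Theorem 1. The first gives the rates of MSC's Theorem 7, for an arbitrary gradient estimate.

**Proposition 3.** *Consider (3.1) under **Fun-**1, **Hess** and **Step**. Suppose that, for some $\beta,\sigma\ge0$ and all $i\ge1$,*

$$
\|\mathbb E(\boldsymbol\eta^{(i)}\mid\mathcal F_i)\|\le Ci^{-\beta},\qquad \mathbb E(\|\boldsymbol\eta^{(i)}\|^2\mid\mathcal F_i)\le Ci^{-\sigma}.
$$

*Put $q:=(\gamma+\sigma)\wedge\beta$. Then $\mathbb Ee_n^2$ is $O(n^{-q})$ if $\gamma<1$, $O(R_n(2mc_1,q))$ if $\gamma=1$, and $O(1)$ if $\gamma>1$.*

For the second, let $\ddot F$ have Lipschitz constant $L_2$, and let $e_0\le\Delta$ with $\Delta>0$. We consider two cases.

- **(N)** The Newton method, with $D\ge2$ and **Hess**. Put $s=2$, $\mu=m-L_2\Delta/2$ and $\omega_i=\delta_1^{(i)}+2\Delta\delta_2^{(i)}$.
- **(S)** The scheme (3.1), with $\gamma_i\|\ddot F(\boldsymbol\theta^\star)\|\le1$ for all $i$. Put $s=1$, $\mu=\lambda_{\min}(\ddot F(\boldsymbol\theta^\star))-L_2\Delta/2$ and $\omega_i=\delta_1^{(i)}$.

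**Proposition 4.** *In either case, assume **Fun-**$D$ and $\mu>0$.*

*(i) Suppose that $\omega_i\le\mu\Delta$ for all $i$, $\rho_i\asymp i^{-\rho}$ and $\max_j|\varepsilon_{ij}|=O(i^{-\alpha})$, with $\alpha>s\rho>0$. In case (S), assume also **Step** with $\gamma<1$. Then $e_n=O(n^{-b})$, where $b=(\alpha-\rho)\wedge(D\rho)$.*

*(ii) Under **MaV2**,*

$$
\mathbb P\Big\{\max_{1\le i\le n+1}e_i>\Delta\Big\}\le C\sum_{i=0}^n\big(\rho_i^{-2s}\Sigma_i+\rho_i^{2(D+1-s)}\big).
$$

*Remark 3.* These bounds imply those in MSC's Theorems 11–13. The smallness conditions of their Theorems 11 and 12 imply $\omega_i\le\mu\Delta$. Their exponent $(\alpha-D\rho)\wedge(D\rho)$ is at most $b$, and their rate is trivial unless $\alpha>D\rho$. However, our hypotheses differ from the printed ones in three places, none of which concerns Theorem 14.

- Theorems 11 and 12 state only an upper bound on $\rho_i$, although their proofs also use a matching lower bound.
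- The gradient part of Theorem 13 uses $e_0\le\Delta$ without stating it.
- In case (S), MSC ask only that $\gamma_i\lambda_{\min}(\mathbf H)<1$, where $\mathbf H=\ddot F(\boldsymbol\theta^\star)$. They then use $\|\mathbf I-\gamma_i\mathbf H\|=1-\gamma_i\lambda_{\min}(\mathbf H)$, which fails for $\mathbf H=\operatorname{diag}(1,10)$ and $\gamma_i=1/2$. We impose the condition on the largest eigenvalue instead.

## 5 Conclusions

In the setting of MSC, the regression estimates the gradient with mean error $O(n^{-b})$. The iterates attain this accuracy unless small steps impose a slower rate. One estimate on the excess over the error level covers both possibilities and yields Theorem 14 in a stronger form.

## 6 Proofs

Sections 6.1–6.4 form the complete proof of Theorem 1.

### 6.1 Preliminary Lemma

**Lemma 1.** *Let $A,b,r\ge0$. Suppose that, for $n\ge n_0\ge1$, we have $v_n\ge0$, $0\le a_n\le1$ and*

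$$
v_{n+1}\le(1-a_n)v_n+a_nAn^{-b}.
$$

*If the numbers $t_n:=(r/n-a_n)_+$ have a finite sum $T$, then $v_n=O(R_n(r,b))$.*

*Proof.* Let $z_n:=(v_n-An^{-b})_+$. Subtracting $An^{-b}$ from the recursion gives $v_{n+1}-An^{-b}\le(1-a_n)z_n$. Since $n^{-b}-(n+1)^{-b}\le bn^{-b-1}$,

$$
z_{n+1}\le(1-a_n)z_n+Abn^{-b-1}.
$$

Multiply by $(n+1)^r$ and use $(1+1/n)^r(1-a_n)\le\exp(r/n-a_n)\le\exp(t_n)$:

$$
(n+1)^rz_{n+1}\le \exp(t_n)\,n^rz_n+2^rAb\,n^{r-b-1}.
$$

Any product of distinct factors $\exp(t_n)$ is at most $\exp(T)$, so

$$
n^rz_n\le \exp(T)\Big(n_0^rz_{n_0}+2^rAb\sum_{k=n_0}^{n-1}k^{r-b-1}\Big).
$$

The sum is $O(1)$, $O(\ln n)$ or $O(n^{r-b})$ according as $r<b$, $r=b$ or $r>b$. Finally, $v_n\le z_n+An^{-b}$. QED

### 6.2 Proof of the Optimization Result

*Proof of Proposition 1.* Let $\mathbf x_i:=\boldsymbol\theta^{(i)}-\boldsymbol\theta^\star$. Integration along the segment from $\boldsymbol\theta^\star$ gives $\dot F(\boldsymbol\theta^{(i)})=\mathbf H_i\mathbf x_i$, where $\mathbf H_i:=\int_0^1\ddot F(\boldsymbol\theta^\star+t\mathbf x_i)\,\mathrm dt$ is symmetric with eigenvalues in $[m,L]$. Hence, once $\gamma_{i+1}\le1/L$,

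$$
\mathbf x_{i+1}=(\mathbf I-\gamma_{i+1}\mathbf H_i)\mathbf x_i-\gamma_{i+1}\boldsymbol\eta^{(i)},\qquad\|\mathbf I-\gamma_{i+1}\mathbf H_i\|\le1-m\gamma_{i+1}.\tag{6.1}
$$

By the triangle inequality,

$$
e_{i+1}\le(1-m\gamma_{i+1})e_i+\gamma_{i+1}\delta_1^{(i)}.
$$

Take expectations and apply Lemma 1 with $a_n=m\gamma_n$ and $v_n=\mathbb Ee_{n-1}$, which is finite by **Dom**. QED

### 6.3 Proof of the Approximation Result

*Proof of Proposition 2.* Let $Q$ be the Taylor polynomial of $F$ of degree $D$ at $\boldsymbol\theta^{(i)}$. Least squares is linear in the data and reproduces $Q$. Therefore $p(\mathbf u):=(\tilde F_i-Q)(\boldsymbol\theta^{(i)}+\rho_i\mathbf u)$ is the least squares polynomial, at the nodes $\mathbf u_j$, for the data

$$
y_j:=(F-Q)(\boldsymbol\theta^{(i)}+\rho_i\mathbf u_j)+\varepsilon_{ij}.
$$

Taylor's formula gives $|y_j|\le C\rho_i^{D+1}+|\varepsilon_{ij}|$. The coefficient vector of $p$ is $(\mathbf X_0'\mathbf X_0)^{-1}\mathbf X_0'\mathbf y$, so each coefficient is at most $C\sum_j|y_j|$ in absolute value. The coefficient of $\mathbf u^k$ equals $\rho_i^{|k|}\,\partial^k(\tilde F_i-F)(\boldsymbol\theta^{(i)})/k!$. QED

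### 6.4 Proof of the Main Result

*Proof of Theorem 1.* (i) Proposition 2 with $|k|=1$ gives

$$
\mathbb E\delta_1^{(i)}=O(i^{-D\rho}+i^{\rho-\alpha})=O(i^{-b}).
$$

By **Step**, $\gamma_i\to0$. If $\gamma<1$, then $i\gamma_i\to\infty$, so the series in (4.1) with $r=b+1$ has finitely many nonzero terms. If $\gamma=1$, its terms with $r=mc_1$ are at most $mc_2i^{-\xi}$. In both cases Proposition 1 gives the claim.

(ii) The case $\gamma>1$ holds because $\Theta$ is bounded. Let $\gamma\le1$. Since $\mathbb E|\varepsilon_{ij}|\le\Sigma_i^{1/2}$, part (i) applies with $\alpha=\nu/2$, and $b\ge b_0>0$. This gives the first case in mean.

If $\gamma=1$ and $2mc_1>b_0$, then $(mc_1)\wedge b>b_0/2$, so $R_n(mc_1,b)=O(n^{-b_0/2})$. If $\gamma=1$ and $2mc_1\le b_0$, then $mc_1<b$, so $R_n(mc_1,b)=n^{-mc_1}$. Markov's inequality turns these bounds in mean into bounds in probability. QED

### 6.5 Proofs of the Further Results

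*Proof of Proposition 3.* The case $\gamma>1$ follows from **Dom**. Otherwise, take squared norms in (6.1). The vector $(\mathbf I-\gamma_{i+1}\mathbf H_i)\mathbf x_i$ is $\mathcal F_i$-measurable and bounded by the diameter of $\Theta$. Thus, for large $i$,

$$
\mathbb Ee_{i+1}^2\le(1-m\gamma_{i+1})^2\,\mathbb Ee_i^2+C\gamma_{i+1}i^{-\beta}+C\gamma_{i+1}^2i^{-\sigma}.
$$

Put $a_n:=1-(1-m\gamma_n)^2$, which is at least $m\gamma_n$ for large $n$. The last two terms are then $O(a_{i+1}i^{-q})$. Apply Lemma 1 to $v_n=\mathbb Ee_{n-1}^2$ with $b=q$. If $\gamma<1$, take $r=q+1$. If $\gamma=1$, take $r=2mc_1$, since $a_n=2mc_1/n+O(n^{-(\xi\wedge2)})$. QED

*Proof of Proposition 4.* Suppose that $e_i\le\Delta$ and $\omega_i\le\mu\Delta$. For $\mathbf H$ equal to either $\ddot F(\boldsymbol\theta^{(i)})$ or $\ddot F(\boldsymbol\theta^\star)$, Taylor's formula gives

$$
\|\dot F(\boldsymbol\theta^{(i)})-\mathbf H\mathbf x_i\|\le L_2e_i^2/2\le L_2\Delta e_i/2.
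$$

In case (N), $\delta_2^{(i)}\le m/2$, so the fitted Hessian $\tilde{\mathbf H}$ has eigenvalues at least $m-\delta_2^{(i)}>0$. The update reads $\tilde{\mathbf H}\mathbf x_{i+1}=\tilde{\mathbf H}\mathbf x_i-\dot F(\boldsymbol\theta^{(i)})-\boldsymbol\eta^{(i)}$. The first choice of $\mathbf H$ yields

$$
(m-\delta_2^{(i)})e_{i+1}\le(\delta_2^{(i)}+L_2\Delta/2)e_i+\delta_1^{(i)}\le(m-\delta_2^{(i)})\Delta.\tag{6.2}
$$

In case (S), the second choice satisfies $\|\mathbf I-\gamma_{i+1}\mathbf H\|=1-\gamma_{i+1}\lambda_{\min}(\mathbf H)$ and yields

$$
e_{i+1}\le(1-\mu\gamma_{i+1})e_i+\gamma_{i+1}\delta_1^{(i)}\le\Delta.\tag{6.3}
$$

In both cases $e_{i+1}\le\Delta$.

(i) By induction, (6.2) or (6.3) holds at every step. Proposition 2 gives $\delta_1^{(i)}=O(i^{-b})$ and, in case (N), $\delta_2^{(i)}\to0$. In that case the contraction factor in (6.2) tends to $1-\mu/m$. Apply Lemma 1 to $v_n=e_{n-1}$ with $r=b+1$, taking $a_n=\mu/(2m)$ in case (N) and $a_n=\mu\gamma_n$ in case (S).

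(ii) An exit by step $n+1$ requires $\omega_i>\mu\Delta$ for some $i\le n$. By the union bound and Markov's inequality, this has probability at most $(\mu\Delta)^{-2}\sum_{i=0}^n\mathbb E\omega_i^2$. The radii are bounded by **Dom**, so Proposition 2 gives $\mathbb E\omega_i^2\le C\rho_i^{-2s}(\Sigma_i+\rho_i^{2D+2})$. QED
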